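# A Short Proof of a Corrected Step Bound for Interior Point Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Lemmon and Szymanski on alternating minimization (AM) training, which bounds how far the regressor parameters may move while the gating weights stay near the central path. The theorem is false as printed, and two counterexamples are given. A corrected bound is proved from one polynomial identity and the triangle inequality. It needs no additional hypothesis, its constant is best possible, and it allows every step of the original bound whenever the two estimates used in the original proof are valid. The $O(\sqrt{n}L)$ iteration count is recovered, and convergence of the parameter update is treated by a telescoping sum.

## 1 Introduction

AM procedures train a network of local experts [1] by updating the gating weights (the $Q$-update) and the expert parameters (the $\Theta$-update) in turn. Lemmon and Szymanski [2] treated the $Q$-update as a linear program (LP) and applied a small-step interior point method [3] to it. Each $\Theta$-update then perturbs the cost vector of the LP. Their main result, Theorem 1 of [2], gives a step length for which this perturbation is claimed to preserve nearness to the central path, and their $O(\sqrt{n}L)$ iteration count rests on it. A second theorem, quoted from [4], concerns convergence of the $\Theta$-update. Perturbation of LP data was later studied in general by Yildirim and Wright [5].

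The printed main theorem cannot be proved at full strength, because it already fails for two regressors and two training points. This paper proves the same conclusion under the same hypotheses with a different step bound, and then derives the convergence results. All comparisons are with the text of [2]. Neither [4] nor the later journal paper [6] was available for this work, and no claim is made about their formulations.

Several ingredients are borrowed. Separating the old centering error from the perturbation by the triangle inequality is the first step in [2]. The analysis of the Newton step is that of Roos and Vial [7] and Gonzaga [3]. Computing a log-barrier center on a simplex by scalar search is familiar from bandit algorithms [8]. The telescoping sum is the usual descent argument for AM and EM methods (see [9]), with summable errors. Every fact that is used is proved below.

## 2 Problem Statement

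The data are $R$ pairs $(\mathbf z_i,y_i)\in\mathbb R^N\times\mathbb R$ with probabilities $p_i>0$. There are $M$ regressors with parameters $\Theta_m=(\theta_m,\omega_m)\in\mathbb R^{2N}$, collected in a vector $\Theta$. Put $n=MR$. For constants $\kappa_e,\kappa_c>0$, the cost vector $\mathbf c(\Theta)\in\mathbb R^n$ has entries

$$c_{mi}(\Theta)=p_i\left[\kappa_e(y_i-\theta_m^T\mathbf z_i)^2+\kappa_c\|\omega_m-\mathbf z_i\|^2\right].\tag{1}$$

Training minimizes $\mathbf c(\Theta)^T\mathbf x$ over $\Theta$ and over gating weights $\mathbf x\ge0$ with $\sum_m x_{mi}=1$ for each $i$. These equations are written $A\mathbf x=\mathbf b$.

For a feasible $\mathbf x>0$, let $X=\operatorname{diag}(\mathbf x)$, let $\mathbf x^{-1}$ be the vector of reciprocals, and let $P_{AX}$ be the orthogonal projection onto the kernel of $AX$. Define a seminorm, and the nearness measure of [2], by

$$|\mathbf v|_{\mathbf x}=\|P_{AX}X\mathbf v\|=\min_{\lambda}\|X(\mathbf v-A^T\lambda)\|,\qquad \delta(\mathbf x,\alpha,\Theta)=|\alpha\mathbf c(\Theta)-\mathbf x^{-1}|_{\mathbf x}.\tag{2}$$

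The barrier parameter follows $\alpha^{(k+1)}=\alpha^{(k)}(1+\nu/\sqrt n)$, where $\alpha^{(0)}>0$ and $0<\nu\le0.1$ is fixed.

Within iteration $k$, write $\mathbf x=\mathbf x^{(k+1)}$ and $\alpha=\alpha^{(k+1)}$, and let $\Theta^*=\Theta^{(k+1),*}$ minimize $\mathbf c(\Theta)^T\mathbf x$. The $\Theta$-update moves along the segment

$$\Theta_\gamma=(1-\gamma)\Theta^{(k)}+\gamma\Theta^*,\qquad 0\le\gamma\le1.$$

The cost curve, its chord and its initial tangent are

$$\mathbf c_\gamma=\mathbf c(\Theta_\gamma),\qquad \mathbf d=\mathbf c_1-\mathbf c_0,\qquad \mathbf g=\frac{d\mathbf c_\gamma}{d\gamma}\Big|_{\gamma=0}.$$

Finally, put $\delta_1=\delta(\mathbf x,\alpha,\Theta^{(k)})$ and $\delta_2=0.5$.

Theorem 1 of [2] asserts that if $\delta_1<\delta_2$, then $\delta(\mathbf x,\alpha,\Theta_\gamma)\le\delta_2$ for every $\gamma\in(0,1)$ not exceeding

$$\Gamma_{LS}=\frac{\delta_2-\delta_1}{n(1+\nu/\sqrt n)\|\mathbf d\|}.\tag{3}$$

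Its proof uses two estimates:

$$|\mathbf c_\gamma-\mathbf c_0|_{\mathbf x}\le\gamma|\mathbf d|_{\mathbf x}\quad\text{for } 0<\gamma<1,\tag{4}$$

$$\|P_{AX}X\|\le n/\alpha^{(k)}.\tag{5}$$

Neither holds in general. Convexity gives the entrywise inequality $\mathbf c_\gamma-\mathbf c_0\le\gamma\mathbf d$, but this does not pass to norms. When two regressors tie on a training point, the left side of (5) need not decrease as $\alpha$ grows. The problem is to find a step bound that depends on neither estimate.

## 3 Corrected Training Algorithm

The proposed replacement for (3) is

$$\Gamma=\frac{\delta_2-\delta_1}{\alpha\max\{|\mathbf d|_{\mathbf x},|\mathbf g|_{\mathbf x}\}}.\tag{6}$$

In (3) and (6), a zero denominator gives the value $+\infty$. The tangent requires one additional cost evaluation, since $\mathbf g=4\mathbf c_{1/2}-3\mathbf c_0-\mathbf c_1$.

Two $Q$-updates will be considered, each for a given $\alpha$ and cost vector $\mathbf c$. The first is the unit scaling steepest descent (SSD) step, or Newton step, from a feasible point $\mathbf x>0$:

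$$\mathbf x^+=X(\mathbf 1-\mathbf h),\qquad \mathbf h=P_{AX}X(\alpha\mathbf c-\mathbf x^{-1}).\tag{7}$$

The second, the *direct update*, needs no starting point, so it allows the original step length (3) to be kept. For each $i$, put $a_m=\alpha(c_{mi}-\min_j c_{ji})$ and

$$\varphi_i(t)=\Big(\sum_{m=1}^M\frac1{a_m+t}\Big)^{-1},\qquad x_{mi}=\frac{\varphi_i(t_i)}{a_m+t_i}.\tag{8}$$

Here $t_i$ is the result of $\lceil\log_2(4M\sqrt n)\rceil$ bisection steps for the equation $\varphi_i(t)=1$ on $[1,M]$. The whole update takes $O(n\log n)$ arithmetic operations.

#### Algorithm 1 (Corrected Training Algorithm)

Start from a feasible $\mathbf x^{(0)}>0$ with $\delta(\mathbf x^{(0)},\alpha^{(0)},\Theta^{(0)})\le0.5$. Uniform weights with $\alpha^{(0)}\|\mathbf c(\Theta^{(0)})\|\le0.5$ will do. For $k=0,1,\dots$:

1. Set $\alpha^{(k+1)}=\alpha^{(k)}(1+\nu/\sqrt n)$.
2. Using $\alpha^{(k+1)}$ and $\mathbf c(\Theta^{(k)})$, compute $\mathbf x^{(k+1)}$ by one SSD step from $\mathbf x^{(k)}$ (Variant A), or by the direct update (Variant B).
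3. Set $\Theta^{(k+1)}=\Theta_{\gamma^{(k)}}$, where $\gamma^{(k)}=\min\{1,\Gamma\}$ (Variant A), or $\gamma^{(k)}=\min\{1,\Gamma_{LS}\}$ (Variant B).

Variant A repairs the step length of [2], and Variant B replaces its $Q$-update instead.

## 4 Theoretical Results

The first result is the corrected main theorem. The remaining results relate it to the printed bound and establish convergence.

**Theorem 1** *If $\delta_1<\delta_2$ and $0\le\gamma\le\min\{1,\Gamma\}$, then $\delta(\mathbf x,\alpha,\Theta_\gamma)\le\delta_2$.*

**Proof:** Since $\mathbf c_\gamma$ is quadratic in $\gamma$, it equals $\mathbf c_0+\gamma\mathbf g+\gamma^2(\mathbf d-\mathbf g)$. That is,

$$\mathbf c_\gamma-\mathbf c_0=\gamma\,[(1-\gamma)\mathbf g+\gamma\mathbf d].$$

The bracket is a convex combination, so the triangle inequality gives

$$\delta(\mathbf x,\alpha,\Theta_\gamma)\le\delta_1+\alpha\gamma\max\{|\mathbf g|_{\mathbf x},|\mathbf d|_{\mathbf x}\}\le\delta_2.\qquad\square$$

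The proof uses no duality, no operator norm estimate, no convexity of the costs and no optimality of $\Theta^*$. The following corollary returns to the form of the printed bound.

**Corollary 1** *Assume $\delta_1<\delta_2$.*

*(i) If (4) and (5) hold, then $\Gamma_{LS}\le\Gamma$, so Theorem 1 covers every step allowed in [2].*

*(ii) In all cases, Theorem 1 of [2] becomes true when the leading factor $n$ in the denominator of (3) is replaced by $(1+\sqrt R)\alpha^{(k)}$. In particular, it is true as printed when $\alpha^{(k)}\le n/(1+\sqrt R)$.*

**Proof:** (i) Divide (4) by $\gamma$ and let $\gamma\to0$. With (5), this gives $|\mathbf g|_{\mathbf x}\le|\mathbf d|_{\mathbf x}\le n\|\mathbf d\|/\alpha^{(k)}$. Substitute in (6).

(ii) The leading coefficient $\mathbf q=\mathbf d-\mathbf g$ of $\mathbf c_\gamma$ is nonnegative by (1). The quadratic $\mathbf x^T\mathbf c_\gamma$ has its minimum over $\mathbb R$ at $\gamma=1$, so

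$$\mathbf x^T\mathbf c_\gamma=\mathbf x^T\mathbf c_1+(1-\gamma)^2\,\mathbf x^T\mathbf q.\tag{9}$$

Setting $\gamma=0$ gives $\mathbf x^T\mathbf q=-\mathbf x^T\mathbf d$. Since $\|\mathbf x\|^2\le\sum x_{mi}=R$,

$$|\mathbf q|_{\mathbf x}\le\|X\mathbf q\|\le\mathbf x^T\mathbf q\le\sqrt R\,\|\mathbf d\|.$$

Also $|\mathbf d|_{\mathbf x}\le\|\mathbf d\|$. The maximum in (6) is therefore at most $(1+\sqrt R)\|\mathbf d\|$. $\square$

The convergence analysis needs the following properties of the $Q$-update. Parts (i)–(iii) are standard [3, 7].

**Proposition 1** *Fix $\Theta$ and suppress it from the notation. Let $\mathbf x>0$ be feasible, let $\alpha>0$, and suppose $\delta=\delta(\mathbf x,\alpha)<1$.*

*(i) For $t\ge0$, $\delta(\mathbf x,(1+t)\alpha)\le(1+t)\delta+t\sqrt n$.*

*(ii) The point $\mathbf x^+$ in (7) is positive and feasible, and $\delta(\mathbf x^+,\alpha)\le\delta^2$.*

*(iii) Every feasible $\mathbf x'$ satisfies $\mathbf c^T(\mathbf x-\mathbf x')\le(n+\delta\sqrt n)/\alpha$.*

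*(iv) For any $\alpha>0$, the direct update returns a positive feasible point whose nearness measure is at most $1/4$.*

**Proof:** For (i), apply the seminorm to $(1+t)(\alpha\mathbf c-\mathbf x^{-1})+t\mathbf x^{-1}$ and use $|\mathbf x^{-1}|_{\mathbf x}\le\sqrt n$.

For (ii) and (iii), let $\lambda$ attain the minimum in (2) for $\mathbf v=\alpha\mathbf c-\mathbf x^{-1}$, and put $\mathbf s=\alpha\mathbf c-A^T\lambda$. Then $X\mathbf s=\mathbf 1+\mathbf h$, $AX\mathbf h=0$ and $\|\mathbf h\|=\delta<1$. Hence $\mathbf s>0$, and $\mathbf x^+$ is positive and feasible. In each coordinate, $x_j^+s_j-1=-h_j^2$. By (2), $\delta(\mathbf x^+,\alpha)\le(\sum_j h_j^4)^{1/2}\le\delta^2$. Moreover,

$$\alpha\mathbf c^T(\mathbf x-\mathbf x')=\mathbf s^T(\mathbf x-\mathbf x')\le\mathbf s^T\mathbf x=n+\mathbf 1^T\mathbf h\le n+\delta\sqrt n.$$

For (iv), positivity and feasibility are immediate from (8). Since $\min_m a_m=0$, we have $\varphi_i(1)\le1\le\varphi_i(M)$. With $u_m=1/(a_m+t)$, the derivative $\varphi_i'=\sum u_m^2/(\sum u_m)^2$ lies in $(0,1]$. Bisection thus gives $|\varphi_i(t_i)-1|\le1/(4\sqrt n)$. The choice $\lambda_i=\alpha\min_jc_{ji}-t_i$ yields $x_{mi}(\alpha c_{mi}-\lambda_i)-1=\varphi_i(t_i)-1$, and (2) gives the bound. $\square$

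**Theorem 2** *Let $\Delta^{(k)}=(n+0.5\sqrt n)/\alpha^{(k)}$.*

*(i) In both variants of Algorithm 1, $\mathbf x^{(k+1)}$ is within $\Delta^{(k+1)}$ of optimal for the LP with cost $\mathbf c(\Theta^{(k)})$. If $\Delta^{(0)}\le2^L$, then $\Delta^{(k)}\le2^{-L}$ for all $k\ge2\sqrt nL/\nu$.*

*(ii) Suppose that the matrices $B_m=\sum_ip_ix_{mi}\mathbf z_i\mathbf z_i^T$ satisfy $\|B_m^{-1}\|\le\mu$ throughout the run, as assumed in [2]. For Variant A, suppose also that $\alpha\|P_{AX}X\|$ stays bounded, which is weaker than (5). Then $\|\Theta^{(k+1),*}-\Theta^{(k)}\|\to0$, and $\gamma^{(k)}=1$ for all large $k$.*

**Proof:** (i) In Variant A, suppose that an iteration starts with nearness at most $0.5$. By Proposition 1, the nearness is at most $0.65$ after $\alpha$ is increased, and $\delta_1\le0.65^2<0.43$ after the SSD step. By Theorem 1, it is at most $0.5$ after the $\Theta$-update. Thus $\delta_1<0.43$ in every iteration. In Variant B, $\delta_1\le1/4$.

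Proposition 1(iii) now gives the first assertion. The second follows from $(1+\nu/\sqrt n)^k\ge2^{k\nu/\sqrt n}$.

(ii) The minimizers $\theta_m^*=B_m^{-1}\sum_ip_ix_{mi}y_i\mathbf z_i$ are bounded, and each $\omega_m^*$ is an average of the $\mathbf z_i$. The iterates $\Theta^{(k)}$ are convex combinations of $\Theta^{(0)}$ and these minimizers, so they are bounded too. Hence there is a constant $C$, independent of $k$, with

$$\max\{\|\mathbf d\|,\|\mathbf g\|\}\le C\|\Theta^*-\Theta^{(k)}\|.$$

In either variant, the denominator of the step bound is therefore at most $C'\|\Theta^*-\Theta^{(k)}\|$ for some constant $C'>0$. The numerator exceeds $0.07$, so

$$\gamma^{(k)}\ge\min\Big\{1,\frac{0.07}{C'\|\Theta^*-\Theta^{(k)}\|}\Big\}\ge\gamma_{\min}>0,\tag{10}$$

with $\gamma_{\min}$ independent of $k$.

Put $f_k=\mathbf c(\Theta^{(k)})^T\mathbf x^{(k)}\ge0$ and $G_k=\mathbf x^T\mathbf q\ge0$. By (9) and part (i),

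$$f_{k+1}=\mathbf x^T\mathbf c_0-\gamma^{(k)}(2-\gamma^{(k)})G_k\le f_k+\Delta^{(k+1)}-\gamma_{\min}G_k.$$

The $\Delta^{(k)}$ have a finite sum, so $\sum_kG_k<\infty$.

Let $\zeta=\max_i\|\mathbf z_i\|$ and $\pi_m=\sum_ip_ix_{mi}$. Then $\pi_m\zeta^2\ge\|B_m\|\ge1/\mu$. Writing $\Theta_m^*-\Theta_m^{(k)}=(\mathbf u_m,\mathbf v_m)$, we obtain from (1)

$$G_k=\sum_m\left[\kappa_e\mathbf u_m^TB_m\mathbf u_m+\kappa_c\pi_m\|\mathbf v_m\|^2\right]\ge\frac{\min\{\kappa_e,\kappa_c/\zeta^2\}}{\mu}\,\|\Theta^*-\Theta^{(k)}\|^2.$$

Thus $\|\Theta^{(k+1),*}-\Theta^{(k)}\|\to0$, and (10) gives $\gamma^{(k)}=1$ eventually. $\square$

Part (i) is the $O(\sqrt nL)$ rate of [2]. Part (ii) gives the conclusion of Theorem 2 of [2] without its additional restrictions on $\nu$. The argument for Variant B applies to any $Q$-update that keeps $\delta_1$ below a fixed constant less than $0.5$.

## 5 Counterexamples

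Both examples have $N=1$, $M=R=2$ and $p_1=p_2=1/2$. Thus $n=4$ and $n(1+\nu/\sqrt n)\le4.2$. For $M=2$, carrying out the minimization in (2) gives

$$|\mathbf v|_{\mathbf x}^2=\sum_iw_i^2(v_{1i}-v_{2i})^2,\qquad w_i=\frac{x_{1i}x_{2i}}{\sqrt{x_{1i}^2+x_{2i}^2}},\qquad\|P_{AX}X\|=\sqrt2\max_iw_i.\tag{11}$$

**Example 1 (the printed theorem fails, and (6) is sharp).** Take $(z_1,z_2)=(0,1)$, $y_1=y_2=0$ and $\kappa_e=\kappa_c=1$. Let the current parameters be $(\theta_1,\omega_1)=(2,1)$ and $(\theta_2,\omega_2)=(0,-1)$.

Both regressors have costs $(1/2,2)$. The point $x_{mi}=1/2$ is therefore exactly central for every $\alpha$. The SSD step leaves it fixed, and $\delta_1=0$.

Both regressors have minimizer $(0,1/2)$, with costs $(1/8,1/8)$. Hence $\|\mathbf d\|=\sqrt{117}/4<2.75$ and $\Gamma_{LS}>1/25$. Along the update, the parameters are $(2-2\gamma,\,1-\gamma/2)$ and $(0,\,-1+3\gamma/2)$, so

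$$c_{11}-c_{21}=\gamma(1-\gamma),\qquad c_{12}-c_{22}=-\gamma(1-\gamma).$$

Since $w_i^2=1/8$, equation (11) gives

$$\delta(\mathbf x,\alpha,\Theta_\gamma)=\tfrac12\,\alpha\gamma(1-\gamma).\tag{12}$$

For $\alpha=625$, the permitted step $\gamma=1/25$ produces $\delta=12$, whereas Theorem 1 of [2] asserts $\delta\le0.5$.

In this example $|\mathbf d|_{\mathbf x}=0$ and $|\mathbf g|_{\mathbf x}=1/2$, so $\Gamma=1/\alpha$. For any fixed $K>1$, the step $K\Gamma$ gives $\delta\to K/2>0.5$ as $\alpha\to\infty$, by (12). The bound (6) therefore cannot be enlarged by any constant factor.

**Example 2 (assuming (5) does not rescue the printed theorem).** Take $(z_1,z_2)=(1,10)$, $(y_1,y_2)=(0,2)$, $\kappa_e=1$ and $\kappa_c=1/81$. Let $(\theta_1,\omega_1)=(0.4,1)$ and $(\theta_2,\omega_2)=(0.2,10)$. Then

$$(c_{11},c_{12},c_{21},c_{22})=(0.08,\ 2.5,\ 0.52,\ 0).$$

The differences $\sigma_i=c_{1i}-c_{2i}$ are $-0.44$ and $2.5$, so there are no ties.

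Let $\mathbf x$ be the exact central point, obtained from (8) with $\varphi_i(t_i)=1$. Then $\delta_1=0$ and $\alpha\sigma_i=1/x_{1i}-1/x_{2i}$. As $\alpha\to\infty$, this forces $x_{11},x_{22}\to1$. It also shows that

$$\alpha w_i|\sigma_i|=\frac{|x_{1i}-x_{2i}|}{\sqrt{x_{1i}^2+x_{2i}^2}}$$

is at most $1$ and tends to $1$. By (11), $\alpha\|P_{AX}X\|\le\sqrt2/0.44<4$, so (5) holds for every $\alpha$.

As $\alpha\to\infty$, the two minimizers tend to $(0,1)$ and $(0.2,10)$. Hence $\mathbf d\to(-0.08,0,0,0)$, and $\Gamma_{LS}>1$ for large $\alpha$. The step $\gamma=1/2$ is then permitted. In the limit, it changes $\theta_1$ to $0.2$ and changes $\sigma_2$ from $2.5$ to $0.5$. By (11),

$$\liminf_{\alpha\to\infty}\delta(\mathbf x,\alpha,\Theta_{1/2})\ge\frac{2}{2.5}=0.8>0.5.$$

The first regressor's residual at $z_2$ changes sign along the update. Its cost is nearly the same at the two ends of the segment and drops in between, which a bound based on the chord alone does not detect.

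## 6 Discussion

The main theorem of [2] needs two corrections. The step bound must account for the barrier parameter, and it must account for the curvature of the cost along the update. Measuring the chord and the tangent in the local seminorm does both and reduces the proof to two displayed lines. The $O(\sqrt nL)$ count then holds with one SSD step per iteration.

As in [2], this count concerns the duality gap of the gating LP at the current parameters. It gives neither a rate for the $\Theta$-update nor global optimality of the network. For Variant A, convergence of the $\Theta$-update has been proved only when $\alpha\|P_{AX}X\|$ stays bounded. Variant B needs no such condition.
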